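# A short proof of the strongly polynomial bounds for quadratic allocation over network and tree constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hochbaum and Hong that the convex separable quadratic allocation problem *Network*, on $N$ nodes and $M$ arcs, is solvable in $O(NM\log(N^2/M))$ time. The only flow algorithm we use is the preflow algorithm for a monotone sequence of parameter values, taken as a black box. No breakpoint algorithm is invoked. We also reprove the bounds $O(n\log n)$ for the *Tree* and *Nested* problems and $O(n)$ for the *Generalized Upper Bound* problem on $n$ variables. All four bounds extend to integer variables if bounds and capacities are integral and rounding takes unit time.

*Keywords:* Quadratic programming; Submodular constraints; Resource allocation; Parametric minimum cut

## 1. Introduction

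This paper concerns the minimization of a separable convex quadratic function subject to submodular constraints. Running time counts arithmetic operations and comparisons, and we seek strongly polynomial bounds, which do not depend on the magnitudes of the data. Hochbaum and Hong [10] obtained such bounds for four classes of constraints: (*GUB*), (*Nested*), (*Tree*) and (*Network*). The last class contains the others. Their main theorem solves it in $O(NM\log(N^2/M))$ time, the cost of one run of the preflow algorithm of Goldberg and Tarjan [8]. Our aim is a short proof of this theorem.

Earlier proofs rest on two results of Gallo, Grigoriadis and Tarjan [7]. The first is that the preflow algorithm can follow a *monotone* sequence of parameter values at no extra asymptotic cost. The second, considerably more involved, is an algorithm that finds all breakpoints of a network with linear parametric capacities. It intersects tangents of the concave cut function, computes smallest and largest minimum cuts, and contracts the network at every step. Its analysis must follow the preflow computations through these contractions.

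The capacities arising in (*Network*) are only piecewise linear. Hochbaum and Hong therefore pass to lexicographically optimal flows, divide the parameter range into intervals of linearity, and build a contracted network for each interval. They then run the breakpoint algorithm, with a repaired initialization, on each network. Later treatments of related problems [11,14] describe the optimum by a chain of cuts but still take this time bound from the breakpoint algorithm. Beines et al. [2] avoid that algorithm, with the weaker bound $O(N^2M)$.

We derive the $O(NM\log(N^2/M))$ bound from the first result of [7] alone. The observation is that one two-sided search on a *fixed* network, steered toward the larger side of each cut, leaves only subproblems of at most half the size. These can be solved from scratch. Within a search, an uncrossing inequality does the work of contraction. Thus no preflow or distance label passes from one network to another, any minimum cut will serve, and concavity is never needed. Linear cost functions are covered by the same argument.

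Several ingredients are borrowed. The splitting rule and the optimality certificate are those of the decomposition method of Fujishige [6] and Groenevelt [9]; see also Eisner and Severance [5]. Racing a forward against a backward computation, and restarting on the smaller side, are ideas from [7]. We prove what we use of all of these.

For completeness we also prove the other main bounds of [10]: $O(n\log n)$ for (*Tree*) and (*Nested*), and $O(n)$ for (*GUB*). One procedure gives all three. It stores piecewise linear functions in heaps, as Kolmogorov, Pock and Rolínek [12] do, or uses the median search of Brucker [4]. The auxiliary linear bound of [10] for (*Nested*) with presorted data is not needed and is not reproved.

Section 2 states the problems and reduces integer to continuous variables. Section 3 treats (*Tree*), (*Nested*) and (*GUB*). Section 4 proves the main theorem and depends only on Subsections 2.1 and 2.2.

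## 2. Formulations and preliminaries

### 2.1. Formulations

We write $x(S)=\sum_{v\in S}x_v$, $z^+=\max\{z,0\}$ and $\log z=\max\{1,\ln z\}$. Each variable $x_v$ has finite bounds $l_v\le u_v$ and a cost
$$\varphi_v(x_v)=a_vx_v+\tfrac12 b_vx_v^2,\qquad b_v\ge 0 .$$
All problems are assumed feasible.

(1) The *network* problem. Let $G=(V,A)$ be a directed graph with $N$ nodes, $M$ arcs and capacities $c\ge0$. We assume that there are no loops, parallel arcs or isolated nodes, so $N/2\le M\le N^2$. A *flow* is any vector $f$ with $0\le f\le c$, and $\partial f$ is its vector of net inflows at the nodes.
$$(\textit{Network})\qquad \min\Big\{\sum_{v\in V}\varphi_v(x_v)\ \Big|\ x=\partial f\text{ for a flow } f,\ \ l\le x\le u\Big\}.$$
In the formulation of [10], the source has zero cost and bounds $[-B,0]$, the sinks have bounds $[0,u_v]$, and all other nodes have bounds $[0,0]$. In that formulation arcs entering the source may be deleted, and infinite bounds or capacities may be replaced by $B$.

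Let $c(P,Q)$ be the total capacity of the arcs from $P$ to $Q$, and put $g(S)=c(V\setminus S,S)$. The function $g$ is submodular. By the max-flow min-cut theorem, $x$ is the net inflow vector of a flow if and only if
$$x(V)=0\quad\text{and}\quad x(S)\le g(S)\ \text{ for all } S\subseteq V. \tag{2.1}$$
One maximum flow computation then recovers a flow, which is integral if $c$ and $x$ are.

(2) The *tree* problem. Let $\mathcal F$ be a family of nonempty subsets of $E=\{1,\dots,n\}$, any two of which are disjoint or nested, with $E\in\mathcal F$. It is given as a rooted tree and has fewer than $2n$ members.
$$(\textit{Tree})\qquad \min\Big\{\sum_{j\in E}\varphi_j(x_j)\ \Big|\ x(E)=p_E,\ \ x(S)\le p_S\ (S\in\mathcal F),\ \ 0\le x\le u\Big\}.$$
The version with $x(E)\le p_E$ is obtained by adding a slack variable of zero cost. The problem is called (*Nested*) if $\mathcal F$ is a chain, and (*GUB*) if the sets other than $E$ are disjoint.

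(*Tree*) is a case of (*Network*). The root supplies exactly $p_E$, the arc into a set $S$ has capacity $p_S$, and variable $j$ is a leaf attached to the smallest set containing it by an arc of capacity $u_j$.

### 2.2. Prices

For a *price* $\lambda$, let $I_v(\lambda)$ be the set of minimizers of $\varphi_v(z)-\lambda z$ over $[l_v,u_v]$. Thus
$$x_v\in I_v(\lambda)\ \Longrightarrow\ \varphi_v(z)-\varphi_v(x_v)\ge\lambda(z-x_v)\quad\text{for all } z\in[l_v,u_v]. \tag{2.2}$$
The *critical prices* of $v$ are $a_v+b_vl_v$ and $a_v+b_vu_v$. Below the first, $I_v(\lambda)=\{l_v\}$, and above the second, $I_v(\lambda)=\{u_v\}$. If $b_v>0$, then $I_v(\lambda)$ is a single point, which moves linearly between these prices. If $b_v=0$, there is a *jump*: $I_v(a_v)=[l_v,u_v]$. In both cases $I_v$ is nondecreasing.

### 2.3. Integer solutions from continuous ones

In the integer version of each problem, $x$ must be integral, and the bounds and capacities are integers. Rounding counts as one operation.

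Rounding a continuous optimum does not bound the integer optimum. Suppose seven variables in $[0,2]$ sum to $2$, six with cost $(x_j-\frac13)^2$ and one with cost zero. The last variable is $0$ in the continuous optimum and $2$ in the integer optimum. We therefore cannot use the proximity statement quoted in [10, Corollary 2.1]; see [13] for valid proximity bounds.

Instead we shift the linear coefficients before rounding. The lemma below is analogous to the quota properties of the apportionment methods of Adams and Jefferson [1].

**Lemma 2.1.** *Consider (Network) with integral $c,l,u$. Let $\bar x$ and $\underline x$ be continuous optima for the linear coefficients $a+b/2$ and $a-b/2$, respectively. Then some integer optimum of the original problem is at most $\lceil\bar x\rceil$, and some integer optimum is at least $\lfloor\underline x\rfloor$.*

**Proof.** Put $\Delta_v(z)=\varphi_v(z+1)-\varphi_v(z)=a_v+b_v/2+b_vz$. This is also the derivative of the shifted cost that defines $\bar x$. Choose an integer optimum $z$ minimizing $\sum_v(z_v-\lceil\bar x_v\rceil)^+$. If this sum is positive, then $z_v-1\ge\bar x_v$ for some $v$.

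Write $\bar x=\partial f$ and $z=\partial f'$ with $f'$ integral. Decomposing $f'-f$ gives a path to $v$ from a node $w$ with $z_w<\bar x_w$, such that $f'>f$ on its forward arcs and $f'<f$ on its backward arcs. Sending a small amount along this path keeps $f$ feasible, so $\Delta_w(\bar x_w)\le\Delta_v(\bar x_v)$. By integrality, sending one unit back along the path keeps $f'$ feasible. This changes the cost of $z$ by
$$\Delta_w(z_w)-\Delta_v(z_v-1)\le\Delta_w(\bar x_w)-\Delta_v(\bar x_v)\le0 .$$
Since $z_w+1\le\lceil\bar x_w\rceil$, the chosen sum decreases, a contradiction. The second assertion follows by reversing all arcs and negating $x$. □

**Corollary 2.2.** *An integer instance of any of the four problems reduces in linear time to three continuous instances of the same problem, each larger by at most a constant factor. The third has linear costs and integral bounds and capacities, and an integral optimum of it is required.*

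**Proof.** Compute $\bar x$ and replace $u$ by $\lceil\bar x\rceil$. For the new instance compute $\underline x$ and replace $l$ by $\lfloor\underline x\rfloor$. An integer optimum survives both changes. Since $\bar x$ and $\underline x$ have the same sum, $\sum_v(u_v-l_v)$ is now at most twice the number of variables.

Write $x_v$ as $l_v$ plus $u_v-l_v$ new variables in $[0,1]$, with unit costs $\Delta_v(l_v),\dots,\Delta_v(u_v-1)$. In (*Network*) these are new leaves fed from $v$ by unit arcs, and the net inflow of $v$ is fixed at $l_v$. In (*Tree*) they join every set containing $v$, the old variable is fixed at $0$, and each $p_S$ decreases by $l(S)$. As the unit costs are nondecreasing, an integral optimum of this instance solves the integer problem. □

The algorithms below return integral optima when $b=0$ and the bounds and capacities are integral. Hence their running times also hold for integer variables.

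## 3. An $O(n\log n)$ algorithm for (*Tree*) and (*Nested*), linear for (*GUB*)

We start at the upper bounds and repair each violated constraint by lowering a price.

**Procedure Lower**

*Step 0:* Set $x\leftarrow u$. Let $\Lambda$ exceed all critical prices.

*Step 1:* Visit the sets $S\in\mathcal F$, children before parents. If $x(S)\le p_S$, set $\lambda_S\leftarrow\Lambda$. Otherwise choose $\lambda_S<\Lambda$ and points $z_j\in I_j(\lambda_S)$ with $\sum_{j\in S}\min\{x_j,z_j\}=p_S$, and set $x_j\leftarrow\min\{x_j,z_j\}$ for $j\in S$.

The choice in Step 1 is possible: as the price falls from $\Lambda$, pausing to traverse each jump, the sum falls continuously from $x(S)$ to $0$.

**Theorem 3.1.** *Procedure* **Lower** *solves (Tree) and (Nested) in $O(n\log n)$ time, and (GUB) in $O(n)$ time. Its output is integral if $b=0$ and $p,u$ are integral.*

**Proof.** Let $x'$ be any feasible vector. Variables only decrease, so the output $x$ satisfies all the inequalities. By induction, $x(S)\ge x'(S)$ just after $S$ is visited. Hence $x(E)=p_E$ at the end.

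Put $\pi_S=\min\{\lambda_R\mid R\in\mathcal F,\ R\supseteq S\}$. For $S\ne E$ put $\gamma_S=\pi_{\mathrm{parent}(S)}-\pi_S\ge0$. Since $I_j$ is nondecreasing, the final $x_j$ lies in $I_j(\mu_j)$, where
$$\mu_j=\min_{S\ni j}\lambda_S=\pi_E-\sum_{S\ni j,\ S\ne E}\gamma_S .$$
If $\gamma_S>0$, then $\lambda_S<\lambda_R\le\Lambda$ for every $R\supsetneq S$. In that case $x(S)$ was lowered to $p_S$ and never changed again. So (2.2) gives
$$\sum_j\big(\varphi_j(x'_j)-\varphi_j(x_j)\big)\ge\sum_j\mu_j(x'_j-x_j)=\sum_{S\ne E}\gamma_S\big(p_S-x'(S)\big)\ge0 ,$$
and $x$ is optimal.

To implement Step 1, store $F_S(\lambda)=\sum_{j\in S}\min\{x_j,I_j(\lambda)\}$ as a sum of terms. A term with *position* $\theta$ is either a ramp $\sigma(\lambda-\theta)^+$ or a jump at $\theta$. Initially a variable with $b_j>0$ contributes two ramps, with slopes $\pm1/b_j$, at its critical prices. A variable with $b_j=0$ contributes a jump of height $u_j$ at $a_j$. Keep the terms of $S$ in a mergeable heap [15], formed from those of its children and leaves.

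The visit to $S$ replaces $F_S$ by $\min\{F_S,p_S\}$. If $x(S)>p_S$, start at $\Lambda$ with value $x(S)$ and slope $0$. Move left, removing the terms passed and updating the value and slope, until the value falls to $p_S$. This position is $\lambda_S$. If the value $p_S$ is reached inside a jump, keep that jump with reduced height. Then insert a ramp at $\lambda_S$ that cancels the remaining slope.

Only $O(n)$ terms are ever created, so the total time is $O(n\log n)$. At the end, a variable with $b_j=0$ equals the remaining height of its jump. The other variables are read from $I_j(\mu_j)$ after one pass down the tree. If $b=0$ and $p,u$ are integral, all heights stay integral.

For (*GUB*), replace the heap by linear time median selection [3]. Split the undecided terms at their median position, and compute by summation the value and slope after passing the right half. If the value still exceeds $p_S$, remove that half and search the left half. Otherwise retain the left half and search the right half. A visit then takes time linear in its number of terms, and each term takes part in at most two visits. □

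## 4. An $O(NM\log(N^2/M))$ algorithm for (*Network*)

### 4.1. The parametric cut problem

Raise the price from the smallest critical price to the largest, and let each $y_v$ follow $I_v$, starting from $l_v$. At each critical price, pause and traverse the jumps at that price one at a time. This traces a continuous curve $(\lambda(t),y(t))$, $0\le t\le K$, with $K\le3N$, which is linear between consecutive integers. Both $\lambda$ and $y$ are nondecreasing, and
$$y(0)=l,\qquad y(K)=u,\qquad y_v(t)\in I_v(\lambda(t)).$$
We tabulate the corners of the curve in $O(N^2)$ time.

Define the submodular function
$$h_t(S)=g(S)-\sum_{v\in S}y_v(t),$$
and call any minimizer of $h_t$ over the subsets of $V$ a *$t$-cut*. A *bracket* $(L,\alpha;U,\beta)$ consists of an $\alpha$-cut $L$ and a $\beta$-cut $U$ with $L\subsetneq U$ and $\alpha\le\beta$.

### 4.2. Properties of the cuts

**Lemma 4.1.** (i) *$(\emptyset,0;V,K)$ is a bracket.*

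(ii) *If $(L,\alpha;U,\beta)$ is a bracket and $\alpha\le t\le\beta$, then $h_t((S\cup L)\cap U)\le h_t(S)$ for every $S\subseteq V$.*

**Proof.** (i) Let $x$ be feasible. By (2.1), $h_0(S)\ge x(S)-l(S)\ge0=h_0(\emptyset)$, and $h_K(S)\ge x(S)-u(S)\ge x(V)-u(V)=h_K(V)$.

(ii) Use submodularity, then the monotonicity of $y$, then the optimality of $L$ or $U$:
$$h_t(S\cup L)-h_t(S)\le h_t(L)-h_t(S\cap L)\le h_\alpha(L)-h_\alpha(S\cap L)\le0,$$
$$h_t(S\cap U)-h_t(S)\le h_t(U)-h_t(S\cup U)\le h_\beta(U)-h_\beta(S\cup U)\le0.$$
Apply the second line with $S\cup L$ in place of $S$. □

**Lemma 4.2.** *Let $\emptyset=S_0\subset S_1\subset\dots\subset S_r=V$ and $t_1\le\dots\le t_r$, and suppose that $S_{i-1}$ and $S_i$ are both $t_i$-cuts for each $i$. Put $x_v=y_v(t_i)$ for $v\in X_i=S_i\setminus S_{i-1}$. Then $x$ is optimal for (Network).*

**Proof.** The equality $h_{t_i}(S_{i-1})=h_{t_i}(S_i)$ says that $x(X_i)=g(S_i)-g(S_{i-1})$. Hence $x(S_i)=g(S_i)$ for all $i$, and in particular $x(V)=0$. For any $Z\subseteq V$, the optimality of $S_{i-1}$ and submodularity give
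$$x(Z\cap X_i)\le g\big(S_{i-1}\cup(Z\cap S_i)\big)-g(S_{i-1})\le g(Z\cap S_i)-g(Z\cap S_{i-1}).$$
Summing over $i$ yields $x(Z)\le g(Z)$. As $l\le x\le u$, the vector $x$ is feasible by (2.1). For any feasible $x'$, (2.2) and summation by parts give
$$\begin{aligned}\sum_v\big(\varphi_v(x'_v)-\varphi_v(x_v)\big)&\ge\sum_{i=1}^r\lambda(t_i)\big(x'(X_i)-x(X_i)\big)\\&=\sum_{i=1}^{r-1}\big(\lambda(t_{i+1})-\lambda(t_i)\big)\big(g(S_i)-x'(S_i)\big)\ge0.\qquad\square\end{aligned}$$

### 4.3. The main algorithm

The algorithm splits brackets until it has such a chain. It recurses on the smaller part of each split and continues with the larger part.

**Procedure Refine**$(L,\alpha;U,\beta)$

*Step 1:* Find $t\in[\alpha,\beta]$ with $h_t(L)=h_t(U)$.

*Step 2:* Find a $t$-cut $S$ with $L\subseteq S\subseteq U$, using Subroutine **Race** below.

*Step 3:* If $h_t(S)=h_t(L)$, set $x_v\leftarrow y_v(t)$ for $v\in U\setminus L$ and return.

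*Step 4:* If $|U\setminus S|\ge|S\setminus L|$, call **Refine**$(L,\alpha;S,t)$ and set $(L,\alpha)\leftarrow(S,t)$. Otherwise call **Refine**$(S,t;U,\beta)$ and set $(U,\beta)\leftarrow(S,t)$. Go to Step 1.

**Theorem 4.3.** **Refine**$(\emptyset,0;V,K)$ *finds an optimum of (Network) in fewer than $2N$ iterations in all. Apart from Step 2, it takes $O(NM+N^2\log N)$ time. Its output is integral if $b=0$ and $c,l,u$ are integral.*

**Proof.** The continuous function $h_t(L)-h_t(U)$ is nonpositive at $t=\alpha$ and nonnegative at $t=\beta$, so the value in Step 1 exists. The set in Step 2 exists by Lemma 4.1(ii). In Step 4 we have $h_t(S)<h_t(L)=h_t(U)$. Thus $L\subsetneq S\subsetneq U$, and both parts are brackets.

At all times the unsplit brackets, finished or not, form a chain from $\emptyset$ to $V$ whose parameter intervals follow one another. So there are at most $N-1$ splits and at most $N$ returns. The final chain, with the values $t$ used at the returns, satisfies Lemma 4.2.

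Step 1 solves the equation
$$\sum_{v\in U\setminus L}y_v(t)=g(U)-g(L). \tag{4.1}$$
Binary search over the corners, followed by one interpolation, does this in $O(M+N\log N)$ time. Steps 3 and 4 take $O(M)$ time, excluding the recursive call.

If $b=0$ and $c,l,u$ are integral, then $y(t)$ has at most one fractional coordinate. By (4.1), that coordinate is not in $U\setminus L$. □

### 4.4. Finding the cuts

We use the following published result. The reason behind it is that each change of parameter only adds excess to the preflow, so the preflow algorithm can resume with its old distance labels.

**Theorem 4.4** (Gallo, Grigoriadis and Tarjan [7, Section 2]). *Consider a network with $\nu$ nodes and $\mu\ge\nu-1$ arcs. Suppose the capacities of the arcs leaving the source are nondecreasing functions of a parameter, those of the arcs entering the sink are nonincreasing, and all others are constant. Let an increasing sequence of at most $\nu$ parameter values, with the corresponding capacities, be given on-line. Then a minimum cut for each value can be found in total time $O(\nu\mu\log(\nu^2/\mu))$.*

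Fix one call of **Refine**, with initial bracket $(L_0,\alpha_0;U_0,\beta_0)$, and put $X=U_0\setminus L_0$. For $Z\subseteq X$,
$$h_t(L_0\cup Z)=h_t(L_0)+c(X\setminus Z,Z)-\sum_{v\in Z}w_v(t),$$
where $w_v(t)=y_v(t)+c(\{v\},L_0)-c(V\setminus U_0,\{v\})$.

Form a network $H$ from the subgraph induced by $X$ by adding a source and a sink. Give each $v\in X$ an arc from the source of capacity $(-w_v(t))^+$ and an arc to the sink of capacity $w_v(t)^+$. The cut with $Z$ on its sink side has capacity $h_t(L_0\cup Z)$ plus a term independent of $Z$. Hence a minimum cut of $H$ minimizes $h_t$ over the sets between $L_0$ and $U_0$.

Let $Z$ come from any such minimum cut. By Lemma 4.1(ii) for the initial bracket, $L_0\cup Z$ is a $t$-cut. By the same lemma for the current bracket,
$$S=(Z\cup L)\cap U \tag{4.2}$$
is a $t$-cut as required in Step 2. So the one network $H$ serves the whole call.

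Each $w_v$ is nondecreasing. Theorem 4.4 therefore applies to $H$ with parameter $-t$, and gives a solver **Down** for decreasing values of $t$. It also applies with parameter $t$ after reversing all arcs and exchanging source and sink, and gives a solver **Up** for increasing values. A solver answers a repeated value with its previous cut. Every call of **Refine** builds its own $H$ and starts its own two solvers.

**Subroutine Race**

*Step 1:* Give $t$ to both solvers. Execute their instructions alternately, recording every overwritten memory cell, until one solver returns a cut. Compute $S$ from (4.2).

*Step 2:* If $|U\setminus S|\ge|S\setminus L|$, let **Up** finish and undo the work of **Down** on $t$. Otherwise let **Down** finish and undo the work of **Up** on $t$.

**Theorem 4.5.** *(Network) is solvable in $O(NM\log(N^2/M))$ time.*

**Proof.** Consider one call of **Refine**, without its recursive calls. Let $X$ have $k$ nodes and span $m$ arcs, so that $H$ has $k+2$ nodes and $m'=m+2k$ arcs. The call has at most $k$ iterations.

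Unless the call returns, a value kept by **Up** becomes the new $\alpha$, and a value kept by **Down** becomes the new $\beta$. Since always $\alpha\le t\le\beta$, each solver sees a monotone sequence. So **Race** is correct, and Theorem 4.4 bounds all the work that is kept.

In each race, the solver whose work is undone has executed at most one instruction more than the other. Undoing takes constant time per instruction. Hence all the work of the solvers in this call, kept or undone, takes time
$$O\big(km'\log((k+2)^2/m')\big).$$
Put $q=N^2/M$. Since $\log z\le\log q+z/q$ for all $z>0$, this time is
$$O\Big(k\big[(m+k)\log q+k^2/q\big]\Big). \tag{4.3}$$

The calls at recursion depth $d$ have disjoint sets $X$, each with $k\le N/2^d$. Over these calls,
$$\sum(m+k)\le M+N\le3M\qquad\text{and}\qquad\sum k^2/q\le N^2/q=M .$$
So (4.3) sums to $O(2^{-d}NM\log q)$ at depth $d$, and to $O(NM\log q)$ over all depths.

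Building the networks $H$ and evaluating (4.2) take $O(NM)$ time in all. The remaining time, given by Theorem 4.3, is also $O(NM\log q)$, because $\log N\le\log q+M/N$. Finally, one maximum flow computation [8] recovers a flow from $x$ within the same bound. □

## 5. Concluding remarks

Theorems 3.1, 4.3 and 4.5, with Corollary 2.2, give the four main bounds of [10] for continuous variables, and for integer variables under the conventions of Subsection 2.3.

The algorithm of Section 4 also solves the parametric cut problem. The proof of Lemma 4.1(ii) allows $L=U$. Hence the set $S_i$ of the final chain is a $t$-cut throughout $[t_i,t_{i+1}]$, where $t_0=0$ and $t_{r+1}=K$.

Our proof retains the use of two solvers running in opposite directions. We do not know whether a single sweep in one direction, such as that of [2], can attain the bound of Theorem 4.5.
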